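# Inferring Automatic Sequences in Two and Three Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a base $k\ge2$ and suppose a sequence is known to have state complexity at most $m$. We show that $\Theta(k^m)$ terms are necessary and sufficient to identify it deterministically in three or more rounds of requests. In two rounds, the first of which reads a prefix, the number is $\Theta(mk^m)$. No other choice of the first round avoids a polynomial overhead.

*Keywords:* Automatic sequences, regular sequences, state complexity, adaptivity

## 1. Motivation

Anyone who tries to guess an automaton for a sequence must first compute some of its terms, and this is often the expensive part. Sutner and Tetruashvili [11] show that the first $k^{2m-2}$ terms determine a $k$-automatic word of state complexity $m$, and that a shorter prefix may not. Their lower bound concerns how far out in the sequence one has to look. We ask how many of these terms are needed if one may pause, inspect the data, and choose what to compute next.

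With unlimited pauses the answer is classical. Angluin's algorithm [2], combined with the tests of Vasilevskii [12] and Chow [5], uses about $k^m$ terms, see [10]. Moore's combination locks [9] show that this cannot be improved. However, the number of rounds in that method grows with $m$. Learning in few rounds has been studied for many classes of functions [4], but we know of no earlier bounds specific to two or three rounds for the present problem.

We will see that one pause already yields the square-root saving, up to a factor $m$. Suppose the first $k^{2m-g}$ terms are given, where $6\le g\le m$. In the worst case, identification takes $\Theta(g^2k^g)$ additional terms if they are requested all at once, and $\Theta(k^g)$ if they are requested in two or more rounds, see sections 2.3 and 2.4. The upper bounds also hold for $k$-regular sequences [1] of rank at most $m$.

Starting from no data, it follows that three rounds are as good as full adaptivity, up to a constant factor. In section 3 we show that two rounds are not, in any base: $O(mk^m)$ terms suffice and $\Omega(m^{\theta_k}k^m)$ are necessary, where $\theta_k>0$ and $\theta_k\to1$ as $k\to\infty$.

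## 2. Kernels and Rank

Fix $k\ge2$ and let $\Sigma=\{0,\dots,k-1\}$. Implied constants may depend on $k$. As in [11], numbers are written in reverse base $k$ and trailing zeros are allowed. For a sequence $A$ and $z\in\Sigma^\star$, we write $A(z)$ for the term whose position is represented by $z$. Thus the prefix of length $k^\ell$ gives the values on all words of length at most $\ell$.

We take the terms to lie in a field; a finite alphabet may be embedded in $\mathbb Q$. The *Hankel matrix* of $A$ has entry $A(xy)$ in row $x\in\Sigma^\star$ and column $y\in\Sigma^\star$. Its rows are the elements of the $k$-kernel. The number of distinct rows is the state complexity of $A$, and the number of distinct columns is the co-complexity of [11]. The *rank* of $A$ is the rank of this matrix, so it is bounded by both.

**Definition 2.1** *An $r$-round strategy requests $r$ finite sets of positions in succession, each set being a function of the terms received earlier. It* identifies *a class of sequences if distinct members produce distinct answers. Its* cost *is the largest total number of positions requested for a member of the class.*

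We prove upper bounds for sequences of rank at most $m$, and lower bounds for the smaller class of binary words of state complexity at most $m$.

### 2.1. Pivots

Order $\Sigma^\star$ by length and then lexicographically. This well-ordering is preserved by concatenation on either side.

**Definition 2.2** *The pair $(x,y)$ is a* pivot *of $A$ if $y$ is the first column such that, on the columns $\le y$, row $x$ is not a linear combination of earlier rows. We say that this pivot is* born at *the word $xy$.*

The pivots form the rank profile matrix of [6]. If $\rho(x,y)$ is the rank of the submatrix with rows $\le x$ and columns $\le y$, they are the places where the mixed second difference of $\rho$ equals 1. So the definition is symmetric in rows and columns. A row or column contains one pivot if it is independent of its predecessors, and none otherwise. In particular, the number of pivots is the rank. Whether $(x,y)$ is a pivot depends only on the values of $A$ on words $\le xy$.

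**Proposition 2.1** *Let $a\in\Sigma$. If row $xa$ contains a pivot, then row $x$ contains a pivot that is born no later. The same holds for columns $ay$ and $y$.*

*Proof.* Let $(xa,y)$ be a pivot and suppose row $x$ has no pivot in a column $\le ay$. Then row $x$ is a combination of rows $x'<x$ on all columns $ay'$ with $y'\le y$. So row $xa$ is a combination of the rows $x'a<xa$ on all columns $y'\le y$, a contradiction. The second claim is symmetric. □

Write $U$ and $V$ for the sets of rows and columns that contain pivots. Then $U$ is prefix-closed and $V$ is suffix-closed. The *test words* of $A$ are the elements of
$$T(A)=\{\varepsilon\}\cup U\Sigma V .$$

### 2.2. The Pivot Algorithm

We first explain how to recover $A$ from any sample that contains its test words. The method is a version of the Berlekamp–Massey algorithm [8], using the prefix-closed bases familiar from rational series [3].

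Let $I$ be a finite initial segment of $\Sigma^\star$. Let $U_I$ and $V_I$ be the rows and columns of the pivots born in $I$. These sets are again prefix-closed and suffix-closed, respectively. Call the elements of $(\{\varepsilon\}\cup U_I\Sigma)\setminus U_I$ *border words*. Every word outside $U_I$ has exactly one border word as a prefix.

For a border word $x$, consider the submatrix with rows $\le x$ and columns $\{y\mid xy\in I\}$. All its pivots are born in $I$. Hence there are coefficients such that
$$A(xy)=\sum_{u\in U_I,\ u<x}c_{x,u}\,A(uy)\qquad\text{whenever } xy\in I, \tag{1}$$
and to find them it suffices to solve the equations with $y\in V_I$. Define a *hypothesis* $B$ on $\Sigma^\star$ by setting $B=A$ on $U_I$ and imposing the recurrences (1) on $B$ for all $y$.

**Proposition 2.2** *The hypothesis $B$ agrees with $A$ on $I$. If $B\neq A$ and $z$ is the first word where they differ, then:*

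1. *$z\in T(A)$;*
2. *every pivot of $A$ born before $z$ is born in $I$;*
3. *the pivots of $A$ born at $z$ are the pairs $(x,y)$ with $xy=z$, $x\notin U_I$ and $y\notin V_I$.*

*Proof.* Agreement on $I$ follows from (1) by induction. All rows of $B$ are combinations of those indexed by $U_I$. So $B$ has no pivots other than those born in $I$, and (2) follows.

Since $U_I\subseteq I$, we can write $z=xy$ with $x$ a border word. In the Hankel matrix of $A$, subtract from row $x$ the combination given by (1). The result vanishes before column $y$ but not in column $y$. Hence this column is independent of its predecessors. So $y\in V$ and $z\in T(A)$.

Finally, let $z=xy$ with $x\notin U_I$ and $y\notin V_I$. In the submatrix of $B$ with corner $(x,y)$, both the last row and the last column depend on their predecessors. Passing to $A$ changes only the corner entry, which therefore becomes a pivot. The other factorizations of $z$ use a row or column that is already occupied. □

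Given the values of $A$ on a finite set $S$, we proceed as follows.

```
// pivot algorithm
P = {};  B = 0;
foreach z in S, in increasing order, do
    if( B(z) != A(z) )
        add to P all (x,y) with xy = z whose row and column are unused;
        recompute B for the initial segment ending at z;
```

If $S\supseteq T(A)$, then by proposition 2.2 each mismatch found is the first difference between $A$ and the current hypothesis. The old hypothesis and $A(z)$ supply all values needed in (1), and the algorithm ends with $B=A$. Likewise, if $S$ contains the test words up to some length, the algorithm finds the values and pivots of $A$ up to that length.

For rank at most $m$, test words are shorter than $2m$, and each such word is processed in $m^{O(1)}$ field operations. When $A$ is automatic, the kernel algorithm of [11] can then be run on coordinate vectors to produce the minimal automaton.

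### 2.3. Locating the Test Words

The difficulty is that $T(A)$ depends on the unknown sequence. We now show that a prefix confines it to a short explicit list.

Let $0\le\ell<2m$ and $g=2m-\ell$. Suppose $I$ contains all words of length at most $\ell$, and let $n$ be the number of pivots born in $I$.

**Definition 2.3** *A* candidate *for $I$ is a word*
$$z=x\,p\,q\,r\,q\,s\,y,\qquad x\in U_I\cup\{\varepsilon\},\quad y\in V_I\cup\{\varepsilon\},\quad p,q,r,s\in\Sigma^\star,$$
*such that*
$$|xpqsy|>\ell\qquad\text{and}\qquad |pqrs|+|pqs|\le 2(m-n)+3. \tag{2}$$
*It is* plain *if we can take $q=r=s=\varepsilon$.*

Note that the factor $q$ occurs twice. This repetition is the source of the saving.

**Lemma 2.1** *Let $A$ have rank at most $m$. Every $z\in T(A)\setminus I$ is a candidate. If all pivots born before $z$ are born in $I$, then $z$ is plain.*

*Proof.* Write $z=uav$ with $u\in U$, $a\in\Sigma$ and $v\in V$. Let $x$ be the longest prefix of $u$ in $U_I\cup\{\varepsilon\}$, and $y$ the longest suffix of $v$ in $V_I\cup\{\varepsilon\}$.

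For $|x|<i\le|u|$, let $R_i$ be the pivot whose row is the prefix of $u$ of length $i$. For $|y|<j\le|v|$, let $C_j$ be the pivot whose column is the suffix of $v$ of length $j$. All these are among the at most $m-n$ pivots born outside $I$. By proposition 2.1, births are nondecreasing along each list.

Suppose first that the lists are disjoint. Then $z=xpy$ with $|p|\le m-n+1$. Since $|z|>\ell$, the word $z$ is a plain candidate.

Otherwise let $w$ be the earliest birth of a pivot common to both lists. Since $w\notin I$, we have $|w|>\ell$. A common pivot born at $w$ has the form $R_i=C_{|w|-i}$. Let $i_1$ and $i_2$ be the least and greatest such $i$, and factor
$$w=xpqsy,\qquad |xp|=i_1,\qquad |xpq|=i_2 .$$
Then $xpq$ is a prefix of $u$ and $qsy$ is a suffix of $v$. So $z=xpqrqsy$ for some nonempty $r$. In particular $w<z$, which proves the last assertion of the lemma.

The $|s|-1$ pivots $C_j$ with $j<|sy|$ are born no later than $w$. By the choice of $w$ and $i_2$, none of them occurs in the first list. Hence
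$$(|u|-|x|)+(|s|-1)\le m-n .$$
Symmetrically,
$$(|v|-|y|)+(|p|-1)\le m-n .$$
Since $(|u|-|x|)+(|v|-|y|)=|pqrs|+|q|-1$, adding these inequalities gives (2). □

To count candidates, put
$$f=|pqrs|,\qquad \sigma=2n-|x|-|y|\ge0,\qquad \tau=|xpqsy|-\ell\ge1 .$$
As $|pqs|=\ell+\tau-2n+\sigma$, the second condition in (2) becomes
$$f+\sigma+\tau\le g+3. \tag{3}$$

**Lemma 2.2** *There are $O(g^2k^g)$ candidates, of which $O(k^g)$ are plain. For any $F$, there are $O(g^7k^F)$ candidates with $f\le F$.*

*Proof.* Since $U_I$ is prefix-closed of size $n$, at most $i+1$ choices of $x$ have length $n-i$. The same holds for $y$. So at most $(\sigma+1)^3$ pairs $(x,y)$ have a given value of $\sigma$.

Once $x,y,\tau,|p|,|q|$ are fixed, so is $|s|$, and the word $pqrs$ determines the candidate. By (3), the number of candidates is at most
$$\sum_{\sigma\ge0}\sum_{\tau\ge1}(\sigma+1)^3(g+3)^2\cdot 2k^{\,g+3-\sigma-\tau}=O(g^2k^g).$$
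For plain candidates the factor $(g+3)^2$ is not needed. For the last claim, restrict the sum to $\sigma,\tau\le g+3$ and replace the power of $k$ by $k^F$. □

**Theorem 2.1** *Let $1\le g\le 2m$. Given its first $k^{2m-g}$ terms, a sequence of rank at most $m$ can be identified in one further round of cost $O(g^2k^g)$, or in two further rounds of total cost $O(k^g)$.*

*Proof.* Let $I$ consist of the words of length at most $\ell=2m-g$. For one round, request all candidates. By lemma 2.1 we then know $A$ on $T(A)$, and the pivot algorithm applies.

For two rounds, suppose first that $\ell-2n\le g/4$. Request the candidates of length at most $\ell'=\ell+\lfloor g/4\rfloor$. For these,
$$f\le \ell'-|x|-|y|\le g/2+\sigma .$$
Together with (3) this gives $f\le 3g/4+2$, so the round costs $O(g^7k^{3g/4})$. The pivot algorithm now yields the prefix of length $k^{\ell'}$. The one-round method finishes at cost $O(g^2k^{3g/4})$.

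Now suppose $\ell-2n>g/4$. Form the hypothesis $B$ for $I$ and request the $O(k^g)$ plain candidates. If $A\ne B$, their first difference $z$ is plain, by proposition 2.2 and lemma 2.1. So we either conclude that $A=B$ or find $z$.

In the latter case we know $A$ on the initial segment $I'$ ending at $z$. At most $n$ prefixes of $z$ lie in $U_I$ and at most $n$ suffixes lie in $V_I$. So at least $|z|+1-2n$ pivots are born at $z$, and the number born in $I'$ is $n'\ge\ell+2-n$. By (2), every candidate for $I'$ satisfies
$$f\le 2(m-n')+3<g-(\ell-2n)<3g/4 .$$
Requesting all of them identifies $A$ at an additional cost of $O(g^7k^{3g/4})$. □

### 2.4. Locks

For the lower bounds we use partial deterministic automata, with missing transitions leading to a sink. There is a single final state. Its only outgoing transition is a loop labeled 0, and all other transitions into it are labeled 1. Trailing zeros then have no effect, so the automaton generates a binary word.

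A *frame* $F$ is such an automaton with two marked nonfinal states: an *out-state*, which has no outgoing transitions, and an *in-state*. For $w=w_0\dots w_{L-1}\in\Sigma^L$, let $F_w$ be obtained by adding a path labeled $w$ from the out-state to the in-state. We call this path the *lock* and number its states $0,\dots,L$. For $0\le i\le j<L$, let $F_{w,i,j}$ have in addition a *back edge* from $j$ to $i$, labeled $w_j+1\bmod k$.

Put $h=\lfloor L/4\rfloor$. Call $(w,i,j)$ *admissible* if $j-i\ge2h$ and no factor of length $h$ occurs twice in $w$. A random $w$ has such a repetition with probability at most $L^2k^{-h}$. So for large $L$ the number of admissible triples is
$$\Lambda=\Theta(L^2k^L).$$

**Lemma 2.3** *Let $L\ge4$.*

1. *For each word $\xi$ there is at most one admissible triple for which $\xi$, read from lock state $0$, reaches state $L$ and uses the back edge before first doing so.*
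2. *For each frame $F$ and each input there are at most two admissible triples for which $F_{w,i,j}$ accepts the input and $F_w$ rejects it.*

*Proof.* Write $w[i,j)=w_i\dots w_{j-1}$. In the first claim, $\xi$ begins with
$$w[0,j)\,\big(a\,w[i,j)\big)^e\,w[j,L),\qquad e\ge1,\quad a\ne w_j .$$
Put $\pi=j-i+1>2h$. Then $\xi_t=\xi_{t-\pi}$ for $j<t<j+e\pi$, and this fails at $t=j+e\pi$.

Let $(w',i',j')$ be another such triple, with parameters $e',\pi'$ and with $j'\ge j$. We have $j'\le j+h$, since otherwise $w'[0,j')=\xi[0,j')$ would contain equal factors of length $h$ at positions $i$ and $j+1$.

The factor of length $h$ starting at $j'+1$ therefore also occurs both $\pi$ and $\pi'$ places earlier. Both copies lie in $w'[0,j')$, so $\pi=\pi'$. The first $t>j'$ with $\xi_t\ne\xi_{t-\pi}$ is then $j+e\pi=j'+e'\pi$. As $0\le j'-j<\pi$, we get $j=j'$, and hence $i=i'$, $e=e'$ and $w=w'$.

For the second claim, let $\xi$ be the input remaining at the first arrival at the out-state. At most one triple uses its back edge on the first pass through the lock. For any other triple, $w=\xi[0,L)$. The index $j$ is then the lock state at which the run of $F_w$ breaks off. The $h$ digits after the offending one spell $w[i,i+h)$, which determines $i$. □

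**Theorem 2.2** *Let $6\le g\le m$. There is a prefix of length $k^{2m-g}$ such that identifying its binary extensions of state complexity at most $m$ costs $\Omega(g^2k^g)$ in one round, and $\Omega(k^g)$ in any number of rounds.*

*Proof.* Put $N=m-g+2$ and $L=g-5$. Let $F$ be a counter with states $0,\dots,N$, starting at $0$, in which digit 0 counts up and digit 1 counts down. Counting down from $0$ leads to the final state, and counting up from $N$ leads to the out-state. The in-state is $N$.

Including the sink, $F_w$ and $F_{w,i,j}$ have $N+L+3=m$ states. An input accepted through the lock has length at least $2(N+1)+L=2m-g+1$. So all these automata agree with $F$ on the first $k^{2m-g}$ terms.

Each $F_w$ differs from $F$, and any position separates $F$ from at most one $F_w$. Hence every strategy requests at least $k^L$ positions when run on the word generated by $F$.

A single round must also separate $F_w$ from $F_{w,i,j}$ for every admissible triple. By lemma 2.3 this takes at least $\Lambda/2$ positions. This proves the first bound for large $g$, and for bounded $g$ it follows from the second. □

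The shortest word separating $F_w$ from $F_{w,i,j}$ has the repeated factor of definition 2.3, namely $q=w[i,j)$. The factor $g^2$ pays for the two ends of the back edge.

## 3. Inferring from Scratch

We now charge for all terms, including the prefix.

**Theorem 3.1** *For binary words of state complexity at most $m$, and also for sequences of rank at most $m$, the optimal cost of identification is*

- *$\Theta(mk^m)$ in two rounds, if the first round is required to be a prefix;*
- *$\Theta(k^m)$ in three rounds, and in any larger or unlimited number of rounds.*

*Proof.* For the upper bounds, request a prefix and apply theorem 2.1 with $g=m-\lfloor\log_k m\rfloor$ and with $g=m$, respectively. Theorem 2.2 with $g=m$ gives the second lower bound.

For the first, put $g=m-\lfloor\log_k m\rfloor$. A prefix longer than $k^{2m-g}$ already costs $\Omega(mk^m)$. After any other prefix, theorem 2.2 forces a second round of cost $\Omega(g^2k^g)=\Omega(mk^m)$. □

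An unrestricted first round can defeat the counter of theorem 2.2 by trying all its locks. To hide a lock from every first round we need many frames. Each state spent on the frame shortens the lock and so loses a factor $k$. The number of frames must therefore grow by more than a factor $k$ per state. We achieve this by using the same states on the way to the lock and on the way back. This kind of reuse is familiar from automatic complexity [7].

A *segment* is a partial deterministic transition system with a lower and an upper entry, and with distinct lower and upper exits at which digit 1 is undefined. An *upward crossing* is a word leading from the lower entry to the upper exit. A *downward crossing* leads from the upper entry to the lower exit. We require that both exist.

**Definition 3.1** *A family $\mathcal G$ of at least two segments is $(b,c)$-*separated *if each member has $c$ states and no walk labeled $0^b$, and no two members share both an upward and a downward crossing. Its* price *is*
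$$\kappa=\frac{c+2b+3}{\log_k|\mathcal G|}.$$

**Lemma 3.1** *If there is a separated family of price $\kappa$, then every two-round strategy identifying the binary words of state complexity at most $m$ has cost $\Omega(m^{2-2\kappa}k^m)$.*

*Proof.* Let $t$ be least with $|\mathcal G|^t\ge m^2$. For $G_1,\dots,G_t\in\mathcal G$, build a frame as follows.

- The initial state is the lower entry of $G_1$, and the in-state is the upper entry of $G_t$.
- A path labeled $10^b1$ leads from the upper exit of $G_s$ to the lower entry of $G_{s+1}$, or to the out-state if $s=t$.
- A path labeled $10^{b+1}1$ leads from the lower exit of $G_s$ to the upper entry of $G_{s-1}$, or to the final state if $s=1$.

With locks of length $L=m-t(c+2b+3)-2$, the resulting automata have $m$ states. Here $L=m-O(\log m)$ and $k^L=k^{m-2}|\mathcal G|^{-\kappa t}$. So $\Lambda=\Omega(m^{2-2\kappa}k^m)$, and it suffices to show that the cost is at least $\Lambda/4$.

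When a run enters a segment, the next connecting path is located by the first occurrence of $0^b$ in the remaining input. The length of that run of zeros gives its direction. Neither depends on the choice of segments. This has two consequences for a fixed input.

(a) All frames in which the input reaches the out-state first do so at the same time.

(b) For a fixed triple, at most one frame accepts the input through the lock. Indeed, two such runs enter and leave segments at the same times, and they cross every segment in both directions.

Say that a position *hits* a pair consisting of a frame $F$ and an admissible triple if $F_{w,i,j}$ accepts it through the lock. By (a), the input $\xi$ remaining at the first arrival at the lock does not depend on the frame. By lemma 2.3, at most one triple uses its back edge on the first pass. The others have $w=\xi[0,L)$. So by (b), a position hits at most $L^2+1\le m^2$ pairs.

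Suppose the first round has at most $\Lambda/4$ positions. There are at least $m^2$ frames, so for some frame $F$ at most $\Lambda/4$ triples are hit. For each remaining triple, the automata $F$, $F_w$ and $F_{w,i,j}$ give the same first-round answers. The second round that follows these answers must separate $F_w$ from $F_{w,i,j}$ for all these triples. By lemma 2.3 it has at least $3\Lambda/8$ positions. □

**Lemma 3.2** *For every $k\ge2$ there is a separated family of price $\kappa_k<1$. These families can be chosen so that $\kappa_k\to1/2$ as $k\to\infty$.*

*Proof.* For large $k$, choose disjoint sets $X,Y\subseteq\{2,\dots,k-1\}$ of size $\lfloor k/2\rfloor-1$. Arrange $c=k$ states in a line, with the two ends serving as entries and exits. Join neighbors by an upward edge with a label from $X$ and a downward edge with a label from $Y$. Each digit reveals the direction of its step. So an upward crossing determines all upward labels, and a downward crossing determines all downward labels. This family is $(1,k)$-separated and has $(\lfloor k/2\rfloor-1)^{2(k-1)}$ members. Its price tends to $1/2$.

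For arbitrary fixed $k$, let $R$ be large and put $b=\lceil5\log_kR\rceil$. Take twelve words $W_1,\dots,W_{12}$ of total length $R$, each longer than $b$. Use them to label twelve disjoint paths, called blocks, so that $c=R+12$.

From the end of block $s$, for $1<s<12$, digit 1 leads to the start of block $s+1$ and digit 0 to the start of block $s-1$. From the ends of blocks 1 and 12, digit 0 leads to the start of the neighboring block. The lower entry and exit are the start and end of block 1. The upper entry and exit are the start and end of block 12.

Call such a segment *generic* if no walk is labeled $0^b$, and any two walks of length $b$ with the same label end in the same state. We claim that most segments are generic. Fix the block lengths and choose the digits uniformly at random. There are $O(R)$ walks of length $b$. None repeats an edge, and each uses at most one edge between blocks. So a walk labeled $0^b$ exists with probability $O(Rk^{-b})$.

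Two equally labeled walks with different endpoints are in different states at every step. They therefore impose at least $b-2$ equations between distinct random digits, with each digit occurring in at most two equations. Viewed as a multigraph, these equations have a spanning forest containing at least half of them. So such a pair of walks exists with probability $O(R^2k^{-b/2})=o(1)$, which proves the claim.

Summing over the block lengths, there are $\Theta(R^{11}k^R)$ generic segments. On the other hand, $k^{c+2b+3}=O(R^{10}k^R)$. So the price is below 1 for large $R$, provided the generic segments are separated.

To check this, suppose generic segments $G$ and $G'$ share crossings in both directions, and take a shortest common upward crossing. If it traversed a block of $G$ twice, then genericity would put $G'$ in the same state after both traversals. We could then delete the part in between. Hence it traverses each block of $G$ exactly once, and likewise for $G'$. The same argument applies downward. So the two words
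$$W_1\,0\,W_2\,1\,W_3\,1\cdots1\,W_{12}\qquad\text{and}\qquad W_{12}\,0\,W_{11}\,0\cdots0\,W_1$$
are the same for $G$ and $G'$.

Suppose $s$ is least with $W_s\ne W'_s$, where $|W_s|\le|W'_s|$. The first word shows that $W_s$ is a proper prefix of $W'_s$, and the second shows that it is also a suffix. This contradicts the genericity of $G'$. So $G=G'$. □

Combining the two lemmas with theorem 3.1, and setting $\theta_k=2-2\kappa_k$, we obtain the following.

**Theorem 3.2** *For every $k\ge2$ there is a constant $\theta_k>0$ such that the optimal cost of identifying binary words of state complexity at most $m$ in two unrestricted rounds is $\Omega(m^{\theta_k}k^m)$ and $O(mk^m)$. Moreover, $\theta_k\to1$ as $k\to\infty$.*

Thus, in every base, three is the least number of rounds that achieves the optimal order $k^m$. In the two-round bound $O(mk^m)$, the exponent of $m$ cannot be replaced by a smaller constant valid for all bases. We have not determined the best exponent for unrestricted two-round strategies in a fixed base.

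## References

[1] J.-P. Allouche and J. Shallit. The ring of $k$-regular sequences. *Theoretical Computer Science*, 98:163–197, 1992.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[3] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[4] N. H. Bshouty. Exact learning from an honest teacher that answers membership queries. arXiv:1706.03935, 2017.

[5] T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Trans. Software Engineering*, 4:178–187, 1978.

[6] J.-G. Dumas, C. Pernet, and Z. Sultan. Computing the rank profile matrix. In *Proc. ISSAC*, 2015.

[7] K. Hyde and B. Kjos-Hanssen. Nondeterministic automatic complexity of overlap-free and almost square-free words. *Electronic J. Combinatorics*, 22(3), 2015.

[8] J. L. Massey. Shift-register synthesis and BCH decoding. *IEEE Trans. Information Theory*, 15:122–127, 1969.

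[9] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

[10] D. Peled, M. Y. Vardi, and M. Yannakakis. Black box checking. *J. Automata, Languages and Combinatorics*, 7:225–246, 2002.

[11] K. Sutner and S. Tetruashvili. Inferring automatic sequences. Manuscript.

[12] M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics*, 9:653–665, 1973.
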